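\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\I}[1]{\mathbb{I}[#1]}
\newcommand{\FB}{\mathtt{FB}}
\newcommand{\SSam}{\mathtt{SellerSample}}
\newcommand{\BSam}{\mathtt{BuyerSample}}
\newcommand{\RSam}{\mathtt{RandomSample}}
\newcommand{\SPro}{\mathtt{SPro}}
\newcommand{\BPro}{\mathtt{BPro}}
\newcommand{\SAvg}{\mathtt{SAvg}}
\newcommand{\BAvg}{\mathtt{BAvg}}
\newcommand{\Wel}{\mathtt{Wel}}
\newcommand{\Rev}{\mathtt{Rev}}

\title{Sharp Constants for Bilateral Trade with Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

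\begin{document}
\maketitle

\begin{abstract}
In bilateral trade, letting one of the two parties post a price recovers a constant fraction of the first-best gains from trade. Deng, Mao, Sivan, Wang, and Wu (2025) showed that this remains true when that party sees only samples of the other side, decides when to stop sampling, and posts any price earning a $c$-fraction of the best empirical profit. Their approximation ratio is $25.2/c$. With the recent tight profit inequality of Bei, Wu, and Zhou, their argument gives $8e/c\approx 21.75/c$.

We prove a ratio of $2e/c\approx 5.44/c$. It holds even if the agent may return to a price justified by an earlier prefix of the samples, and for such agents the constant $2e$ is the best possible. For agents who must use all their samples, no constant below $5$ is possible. When the sample size is chosen obliviously, we improve the ratio to $\min\{4,e(1+c)\}/c$, which is asymptotically optimal as $c\to0$.
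\end{abstract}

\section{Introduction}

\subsection{Delegated Pricing in Bilateral Trade}

A seller can supply one item at a private cost $S$, and a buyer has a private value $B$ for it. The two numbers are drawn independently. A trade creates a surplus of $B-S$, so the most that any mechanism can create in expectation is the \emph{first best},
\[
\FB=\E[(B-S)^+].
\]
Myerson and Satterthwaite \cite{MS83} proved that this benchmark is in general out of reach for mechanisms that are Bayesian incentive-compatible, individually rational, and free of subsidies.

A constant fraction of it can be reached by delegation: one party names a price, and the other accepts or declines. Deng, Mao, Sivan, and Wang \cite{DMSW22} proved that a fair coin flip between seller pricing and buyer pricing is an $8.23$-approximation. The ratio was lowered to $3.15$ by Fei \cite{Fei22}, to $\pi$ by Jo \cite{Jo26}, and to $e$ by Bei, Wu, and Zhou \cite{BWZ26}.

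\subsection{Prices Learned from Samples}

These results assume that the price setter knows the other party's distribution. Deng, Mao, Sivan, Wang, and Wu \cite{DMSWW25} removed this assumption. Their agent draws samples for as long as she likes. She then posts any price whose profit on those samples is at least a $c$-fraction of the best possible. Such behavior is called \emph{$c$-empirically optimal}, or $c$-EO. The designer controls neither the stopping rule nor the choice among admissible prices.

The main theorem of \cite{DMSWW25} says that the better of the two delegations is a $25.2/c$-approximation. The constant is the product of Fei's $3.15$ and a factor of $8$ lost to sampling. Substituting the bound of \cite{BWZ26} gives $8e/c\approx21.75/c$, which to our knowledge is the best ratio that follows from earlier work. The profit inequality of \cite{BWZ26} is tight, so this substitution can go no further. This leads to our question.
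\begin{quote}
How much efficiency does delegated pricing really lose to sampling, and how much of the loss comes from the agent's freedom to choose the sample size?
\end{quote}

\subsection{Our Results}

Our main result (Theorem~\ref{thm:main}) lowers the ratio to $2e/c\approx5.44/c$, for all distributions and all $c\in(0,1]$. It holds for a fair coin flip between the two delegations, and hence for the better one.

To describe its tightness, we distinguish three nested classes of agents. An \emph{oblivious} agent chooses the sample size without regard to the values of the profitable samples. An \emph{adaptive} agent uses any stopping rule, as in \cite{DMSWW25}. A \emph{retrospective} agent may also go back to a price that was $c$-EO at an earlier time. The analysis of \cite{DMSWW25} covers this last class too, since it controls all prefixes of the sample stream at once.

\begin{center}
\begin{tabular}{lccc}
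\hline
Agents & From \cite{DMSWW25,BWZ26} & Our upper bound & Our lower bound ($c\to0$)\\
\hline
Retrospective & $8e/c$ & $2e/c$ & $(2e-o(1))/c$\\
Adaptive & $8e/c$ & $2e/c$ & $(5-o(1))/c$\\
Oblivious & $8e/c$ & $\min\{4,e(1+c)\}/c$ & $(e-o(1))/c$\\
\hline
\end{tabular}
\end{center}

Thus the best $K$ in a guarantee of the form $K/c$ is exactly $2e$ for retrospective agents. For adaptive agents we locate it in $[5,2e]$ but do not determine it. We also do not determine the ratio at a fixed $c$. At $c=1$, we show that the adaptive ratio exceeds $3$ (Proposition~\ref{prop:one}). So even exact empirical optimization has a strictly worse guarantee than pricing with full information.

The main theorem rests on the following statement about a single seller (Theorem~\ref{thm:tail}).
\begin{quote}
The probability that a $c$-EO price \emph{ever} has welfare at most $\delta$ times the optimal revenue is at most $\delta/c$. Consequently, the expected welfare is at least $c/2$ times the optimal revenue.
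\end{quote}
The corresponding bounds in \cite{DMSWW25} are $2\delta/c$ and $c/8$, and the value $\delta/c$ matches their lower bound. We keep two of their ideas: comparing welfare with revenue, and discarding the samples below a reference price. We then dominate the empirical revenues of all bad prices by a single sample average and apply a maximal inequality. For oblivious agents we use a leave-one-out argument and a new bound on the first best in terms of randomly chosen prices. The lower bounds use the ballot theorem.

\subsection{Further Related Work}

\paragraph{Bilateral Trade.}
The coin-flip mechanism was introduced by Brustle, Cai, Wu, and Zhao \cite{BCWZ17}. With full information, Shang and Chen \cite{SC26} show that it can obtain less than $0.437$ of the first best. Liu, Qin, Ren, and Wang \cite{LQRW26} show that the optimal mechanism always obtains one half. Hartline and Wang \cite{HW25} give a geometric proof of a ratio of $4$ with full information, based on halving and doubling quantiles as in \cite{DMSW22}. Our Lemma~\ref{lem:avg} borrows this device, together with the view of the efficient trades as a region in quantile space used in \cite{BWZ26}. The exponential distributions in our lower bound are those on which the profit inequality of \cite{BWZ26} becomes tight. The sampling strategies and their analysis are what we add.

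\paragraph{Pricing with Sample Access.}
The revenue of sample-based prices is studied in \cite{DRY15,HMR18,BGMM18}, mostly under regularity assumptions. We use the observation of \cite{DRY15} that a randomly drawn price earns the area under the revenue curve. In bilateral trade, recent work considers a broker with single samples \cite{HPS26} and the number of samples needed to learn the second-best mechanism \cite{SLW26}. There the samples are used by a third party, whereas here they belong to the traders.

\section{Preliminaries}

\subsection{Bilateral Trade}

Let $S$ and $B$ be independent real random variables with $\FB<\infty$. Atoms are allowed, and an indifferent agent accepts an offer. The optimal full-information profits of the two agents are
\[
\SPro=\E_S\Big[\sup_p\,(p-S)\Pr_B[B\ge p]\Big],\qquad
\BPro=\E_B\Big[\sup_p\,(B-p)\Pr_S[S\le p]\Big].
\]

We also work with quantiles. Write $S=s(u)$ and $B=b(v)$, where $u,v$ are independent and uniform on $(0,1)$, $s$ is nondecreasing, and $b$ is nonincreasing. Put
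\[
\Delta(u,v)=(b(v)-s(u))^+,\qquad h_s(u)=\Pr[B>s(u)],\qquad h_b(v)=\Pr[S<b(v)].
\]
The sections of the region $D=\{(u,v):\Delta(u,v)>0\}$ are intervals starting at $0$, of lengths $h_s(u)$ and $h_b(v)$. We extend $h_s$ and $h_b$ by zero on $[1,\infty)$.

\subsection{Sampling Strategies}

Fix the seller's cost $s$ and let $q(s)=\Pr[B>s]$. If $q(s)=0$, she posts her cost and contributes nothing to any quantity below. Otherwise she observes an i.i.d.\ stream of buyer values. Call a sample \emph{useful} if it exceeds $s$. Subtracting $s$ from the useful samples gives an i.i.d.\ sequence $X_1,X_2,\ldots$ of positive \emph{margins}. Their law $F$ is that of $B-s$ given $B>s$. We describe a price $s+r$ by its \emph{markup} $r$, and we write $N_k(p)=|\{i\le k:X_i\ge p\}|$.

\begin{definition}[$c$-EO strategies]\label{def:eo}
Let $c\in(0,1]$. A markup $r$ is \emph{$c$-EO at time $k\ge1$} if
\[
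rN_k(r)\ \ge\ c\cdot\max_{p>0}\,pN_k(p).
\]
A \emph{$c$-EO strategy} chooses an almost surely finite time $\kappa\ge1$ and a markup that is $c$-EO at time $\kappa$. Both are measurable functions of the cost, the stream, and private randomness, and are independent of the actual buyer's value. We consider three classes.
\begin{itemize}
\item \emph{Retrospective} strategies have no further restriction.
\item \emph{Adaptive} strategies stop at a stopping time of the stream and choose the markup at that moment, with $\kappa$ equal to the number of useful samples drawn.
\item \emph{Oblivious} strategies are adaptive strategies in which, given the cost, $\kappa$ is independent of $(X_i)_{i\ge1}$.
\end{itemize}
\end{definition}

Samples that are not useful only rescale the empirical profits of all prices above $s$ by a common factor. So the adaptive class is exactly that of \cite[Definition~2.1]{DMSWW25}. A typical oblivious seller draws a prescribed number of samples, continuing to the first useful one if necessary. Posting her cost instead when she has no useful sample only increases the gains from trade.

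Buyer strategies are defined by the reflection $(S,B)\mapsto(-B,-S)$. We write $\SSam$ and $\BSam$ for the expected gains from trade when the seller or the buyer sets the price, and
\[
\RSam=\tfrac12(\SSam+\BSam).
\]

For $X\sim F$ and $p>0$, let $\Wel(p)=\E[X\cdot\I{X\ge p}]$ and $\Rev(p)=p\Pr[X\ge p]$. With $F$ depending on $S$ as above,
\begin{equation}\label{eq:reduce}
\SSam=\E\big[q(S)\,\Wel(r)\big],\qquad \SPro=\E\Big[q(S)\sup_{p>0}\Rev(p)\Big].
\end{equation}

\subsection{Two Facts about Random Walks}

Let $Z_n$ be the $n$-th partial sum of an i.i.d.\ sequence of nonnegative random variables. The first fact is Doob's inequality for the backwards martingale $Z_n/n$; see \cite{Dur19}.

\begin{fact}[Maximal inequality]\label{fact:max}
For $a>0$, we have $\Pr[\exists n\ge1: Z_n\ge an]\le \E[Z_1]/a$.
\end{fact}

\begin{fact}[Ballot theorem \cite{Tak67}]\label{fact:ballot}
If the summands are integers, then
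\[
\Pr[Z_j<j\text{ for all }1\le j\le J\mid Z_J]=(1-Z_J/J)^+.
\]
\end{fact}

In particular, for integer summands with mean $w\le1$ and variance at most $1$,
\begin{equation}\label{eq:ballot}
\Pr[Z_j<j\text{ for all }1\le j\le J]\le 1-w+\E|Z_J/J-w|\le 1-w+J^{-1/2}.
\end{equation}

\section{Main Result}

\begin{theorem}\label{thm:main}
For all distributions, all $c\in(0,1]$, and all $c$-EO strategies of the two agents, including retrospective ones,
\[
\FB\ \le\ \frac{2e}{c}\cdot\RSam\ \le\ \frac{2e}{c}\cdot\max(\SSam,\BSam).
\]
If both strategies are oblivious, then
\[
\FB\ \le\ \frac{\min\{4,\ e(1+c)\}}{c}\cdot\RSam.
\]
In particular, exact empirical optimization has ratio at most $2e<5.44$ in general, and at most $4$ for oblivious agents.
\end{theorem}

The next two results limit any further improvement. They are proved in Section~\ref{sec:lower} and Appendix~\ref{app:one}.

\begin{theorem}\label{thm:lower}
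Let $K=2e$ for the retrospective class, $K=5$ for the adaptive class, and $K=e$ for the oblivious class. For every $\varepsilon>0$ and all sufficiently small $c$, there are distributions with $0<\FB<\infty$ and $c$-EO strategies in the class such that
\[
\FB\ \ge\ \frac{K-\varepsilon}{c}\cdot\max(\SSam,\BSam).
\]
\end{theorem}

\begin{proposition}\label{prop:one}
There are distributions and adaptive $1$-EO strategies with $\FB>3\max(\SSam,\BSam)$.
\end{proposition}

We prove Theorem~\ref{thm:main} through two intermediate benchmarks. The first is the full-information profit. Appendix~\ref{app:bwz} checks the following known inequality in our notation.

\begin{lemma}[{\cite[inequality (1)]{BWZ26}}]\label{lem:bwz}
$\SPro+\BPro\ge\frac2e\,\FB$.
\end{lemma}

The second benchmark describes a weaker seller. She only chooses a cutoff $z$, and her price is then set at a uniformly random quantile in $(0,z)$. Define
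\begin{align*}
\SAvg&=\int_0^1\ \sup_{0<z\le h_s(u)}\ \frac1z\int_0^z v\,\Delta(u,v)\,dv\ du,\\
\BAvg&=\int_0^1\ \sup_{0<z\le h_b(v)}\ \frac1z\int_0^z u\,\Delta(u,v)\,du\ dv,
\end{align*}
where an empty supremum is $0$. We prove the next lemma in Section~\ref{sec:avg}.

\begin{lemma}\label{lem:avg}
$\SAvg+\BAvg\ge\frac12\,\FB$.
\end{lemma}

Our main technical result, proved in Section~\ref{sec:one}, compares sample-based pricing with both benchmarks.

\begin{theorem}\label{thm:tech}
Every $c$-EO strategy of the seller satisfies $\SSam\ge\frac c2\,\SPro$. Every oblivious one also satisfies
\[
\SSam\ge\frac{c}{1+c}\,\SPro\qquad\text{and}\qquad\SSam\ge c\cdot\SAvg.
\]
The same bounds hold for the buyer, with $\BSam$, $\BPro$, and $\BAvg$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:tech} and Lemma~\ref{lem:bwz} give
\[
\RSam\ge\frac c4(\SPro+\BPro)\ge\frac{c}{2e}\,\FB.
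\]
For oblivious strategies, the same step gives $\RSam\ge\frac{c}{e(1+c)}\FB$. Using Lemma~\ref{lem:avg} instead gives $\RSam\ge\frac c2(\SAvg+\BAvg)\ge\frac c4\FB$.
\end{proof}

\section{Sharp Bounds on Sample-Based Welfare}\label{sec:one}

In this section $F$ is any distribution on $(0,\infty)$ and $X_1,X_2,\ldots$ are independent draws from it. Let $Q$ be its nonincreasing quantile function, so that $Q(U)\sim F$ for uniform $U$. We prove two statements.

\begin{theorem}\label{thm:tail}
Let $\Rev(p)>0$ and $w\ge0$. The probability that some markup $r$ with $\Wel(r)\le w$ is $c$-EO at some time is at most $w/(c\,\Rev(p))$. Consequently, the markup $r$ of any $c$-EO strategy satisfies
\[
\E[\Wel(r)]\ge\frac c2\,\sup_{p>0}\Rev(p).
\]
\end{theorem}

\begin{theorem}\label{thm:obl}
The markup $r$ of any oblivious $c$-EO strategy satisfies
\[
\E[\Wel(r)]\ge\frac{c}{1+c}\,\sup_{p>0}\Rev(p)
\qquad\text{and}\qquad
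\E[\Wel(r)]\ge\frac cz\int_0^z vQ(v)\,dv\quad\text{for all }z\in(0,1].
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:tech} assuming Theorems~\ref{thm:tail} and~\ref{thm:obl}]
The two bounds involving $\SPro$ follow by conditioning on the cost in \eqref{eq:reduce}. For the third, consider the seller at quantile $u$, with $q=h_s(u)>0$. Her margins have quantile function $Q(v)=\Delta(u,qv)$. For $0<z\le q$, Theorem~\ref{thm:obl} with cutoff $z/q$ gives
\[
q\,\E[\Wel(r)]\ge\frac{cq^2}{z}\int_0^{z/q}v\,\Delta(u,qv)\,dv=\frac cz\int_0^z v\,\Delta(u,v)\,dv.
\]
Take the supremum over $z$ and integrate over $u$. The buyer's bounds follow by reflection.
\end{proof}

\subsection{Arbitrary Sample Sizes}

The empirical revenue of a bad markup is at most the total value of the samples that are themselves bad markups. This total does not depend on which bad markup is used, so one random walk controls them all.

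\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Let $A=\{r>0:\Wel(r)\le w\}$. We may assume that $A$ is nonempty and that $w<c\,\Rev(p)$. Since $\Wel$ is nonincreasing, $A$ is an interval unbounded above. By monotone convergence,
\[
\E[X\cdot\I{X\in A}]=\sup_{r\in A}\Wel(r)\le w.
\]
Moreover $\Wel(p)\ge\Rev(p)>w$, so $A\subseteq(p,\infty)$.

Let $X'_1,X'_2,\ldots$ be the subsequence of samples that are at least $p$. They are i.i.d.\ with the law of $X$ given $X\ge p$. Define
\[
Z_n=\sum_{i=1}^n X'_i\cdot\I{X'_i\in A},\qquad\text{so that}\qquad \E[Z_1]\le\frac{w}{\Pr[X\ge p]}.
\]
Suppose that $r\in A$ is $c$-EO at time $k$, and put $n=N_k(p)$. The optimal empirical revenue is positive, so $n\ge N_k(r)\ge1$. Each sample counted by $N_k(r)$ lies in $A$ and contributes at least $r$ to $Z_n$. Hence
\[
Z_n\ \ge\ rN_k(r)\ \ge\ c\,pN_k(p)\ =\ cp\cdot n.
\]
By Fact~\ref{fact:max}, such an $n$ exists with probability at most $\E[Z_1]/(cp)\le w/(c\,\Rev(p))$.

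For the markup $r$ chosen by a strategy, integrating this bound gives
\[
\E[\Wel(r)]=\int_0^\infty\Pr[\Wel(r)>w]\,dw\ge\int_0^{c\,\Rev(p)}\Big(1-\frac{w}{c\,\Rev(p)}\Big)dw=\frac c2\,\Rev(p).\qedhere
\]
\end{proof}

The probability bound is exact for every $c$, by a variant of the example in \cite[Proposition~4.3]{DMSWW25}. Take $0<w\le c$ and an integer $m>1/c$. Let $X=mc$ with probability $w/(mc)$, and $X=1$ otherwise. The optimal revenue is $1$, and $\Wel(mc)=w$. The markup $mc$ is $c$-EO at time $k$ exactly when $mN_k(mc)\ge k$. By Fact~\ref{fact:ballot} and the law of large numbers, this happens for some $k$ with probability $w/c$.

\subsection{Oblivious Sample Sizes}

For a nonempty list $x$ of positive numbers, let $\bar r(x)$ be the largest markup that is $c$-EO for that list. It is an entry of the list, because raising a markup to the smallest entry at or above it loses no sale. We pool the buyer with the samples and let each member of the pool play the buyer in turn.

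\begin{lemma}\label{lem:loo}
Let $x_1\ge\dots\ge x_n>0$ with $n\ge2$. Call an index $i$ \emph{served} if $x_i\ge\bar r(x_{-i})$, where $x_{-i}$ omits the $i$-th entry. Let $T$ be the sum of $x_i$ over served indices. Then $T\ge x_1$, and $T\ge c(\ell-1)x_\ell$ for every $\ell\le n$.
\end{lemma}

\begin{proof}
Index $1$ is served because $\bar r(x_{-1})\le x_2$. Now fix $\ell$. If $1,\dots,\ell-1$ are all served, then $T\ge(\ell-1)x_\ell$. Otherwise let $i<\ell$ be the first unserved index, and let $r=\bar r(x_{-i})>x_i$. Every entry that is at least $r$ has index below $i$ and is therefore served. Since $r$ is $c$-EO for $x_{-i}$,
\[
T\ \ge\ r\,|\{j\ne i:x_j\ge r\}|\ \ge\ c\,x_\ell\,|\{j\ne i:x_j\ge x_\ell\}|\ \ge\ c(\ell-1)x_\ell.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:obl}]
Condition on $\kappa=k$, which does not change the law of the margins. As $\Wel$ is nonincreasing, we may assume $r=\bar r(X_1,\dots,X_k)$. Let $n=k+1$, and let $T$ be the quantity in Lemma~\ref{lem:loo} for the sorted list of $X_1,\dots,X_n$. By exchangeability,
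\[
\E[\Wel(r)]=\E\big[X_n\cdot\I{X_n\ge\bar r(X_1,\dots,X_k)}\big]=\E[T]/n.
\]

For the first bound, fix $p>0$ and let $M=N_n(p)$. If $M\ge1$, the lemma gives $T\ge p$ and $T\ge c(M-1)p$. Adding $c$ times the first inequality to the second yields $(1+c)T\ge cMp$, which also holds when $M=0$. Now take expectations and use $\E[Mp]=n\,\Rev(p)$.

For the second bound, write $X_i=Q(U_i)$ with independent uniform $U_i$. Condition on the set $I=\{i\le n:U_i\le z\}$. The $U_i$ with $i\in I$ are then independent and uniform on $(0,z)$. We claim that
\begin{equation}\label{eq:claim}
\E[T\mid I]\ge c\,|I|\,\mu,\qquad\text{where}\qquad \mu=\frac1z\int_0^z\frac vz\,Q(v)\,dv.
\end{equation}
This is trivial if $I$ is empty. If $I=\{i\}$, then $\E[T\mid I]\ge\E[X_i\mid I]\ge\mu$.

Suppose $|I|\ge2$. For $i\in I$, let $\rho_i=|\{j\in I:U_j<U_i\}|$. Then $X_i$ is the entry of rank $\rho_i+1$ in the sorted list, so $T\ge c\rho_iX_i$. Exactly $|I|-1$ of the $\rho_i$ are nonzero, and therefore
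\[
(|I|-1)\,T\ge c\sum_{i\in I}\rho_iX_i.
\]
Since $\E[\rho_i\mid I,U_i]=(|I|-1)U_i/z$, each term $\rho_iX_i$ has conditional mean $(|I|-1)\mu$. This proves \eqref{eq:claim}. Finally $\E|I|=nz$, so $\E[T]/n\ge cz\mu$, as required.
\end{proof}

\section{Random Prices Approximate the First Best}\label{sec:avg}

We now prove Lemma~\ref{lem:avg}, by splitting the surplus into rectangles in quantile space. For $t\in\mathbb R$, let $u_t=\Pr[S\le t]$ and $v_t=\Pr[B>t]$. From $(b-s)^+=\int\I{s\le t<b}\,dt$ we get, for all $u,v\in(0,1)$,
\begin{equation}\label{eq:layers}
\Delta(u,v)\ge\int_{\mathbb R}\I{u<u_t,\ v<v_t}\,dt,\qquad\text{and}\qquad \FB=\int_{\mathbb R}u_tv_t\,dt.
\end{equation}

Fix $t$ with $u_tv_t>0$, and rescale the axes so that $(u_t,v_t)$ becomes $(1,1)$. The section lengths of the rescaled region $D$ are
\[
H(u)=h_s(u_tu)/v_t\qquad\text{and}\qquad G(v)=h_b(v_tv)/u_t.
\]
Sellers at quantiles below $u_t$ have cost at most $t$, and those at quantiles above $u_t$ have cost greater than $t$. Hence $H\ge1$ on $(0,1)$ and $H\le1$ on $(1,\infty)$. The same holds for $G$. Integrating a function $\varphi(v)\ge0$ in both orders over the part of the rescaled region with $v>1$ gives
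\begin{equation}\label{eq:swap}
\int_1^\infty\varphi(v)G(v)\,dv=\int_0^1\int_1^{H(u)}\varphi(v)\,dv\,du.
\end{equation}
This also holds with $G$ and $H$ exchanged.

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
Let the seller at quantile $u$ use the cutoff $z=h_s(2u)\le h_s(u)$, and let the buyer at quantile $v$ use $h_b(2v)$. A zero cutoff contributes zero. By \eqref{eq:layers}, $\SAvg$ is at least the integral over $t$ of
\[
\int_0^{u_t}\frac{\min\{v_t,h_s(2u)\}^2}{2h_s(2u)}\,du
=\frac{u_tv_t}{4}\left(\int_0^1\frac{du}{H(u)}+\int_1^2H(u)\,du\right).
\]
The same bound holds for $\BAvg$ with $G$ in place of $H$. Taking $\varphi(v)=\I{v<2}$ in \eqref{eq:swap} gives
\[
\int_1^2G(v)\,dv=\int_0^1\big(\min\{H(u),2\}-1\big)\,du,
\]
and symmetrically for $\int_1^2H$. So the two contributions at $t$ add up to
\[
\frac{u_tv_t}{4}\left(\int_0^1\psi(H(u))\,du+\int_0^1\psi(G(v))\,dv\right),\qquad \psi(a)=\frac1a+\min\{a,2\}-1.
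\]
For $a\ge1$ we have $\psi(a)\ge1$: this is clear for $a\ge2$, and otherwise follows from $a+1/a\ge2$. The sum is thus at least $u_tv_t/2$, and integrating over $t$ finishes the proof.
\end{proof}

\section{Tightness of the Constants}\label{sec:lower}

The proof of Theorem~\ref{thm:lower} has three steps.
\begin{enumerate}
\item We reduce to a single seller with exponential margins (Section~\ref{sec:exp}).
\item We exhibit $J$ high markups that are all $c$-EO, at different times, with high probability (Section~\ref{sec:cand}).
\item We choose among them as each class of strategies allows (Section~\ref{sec:select}).
\end{enumerate}

\subsection{Exponential Margins}\label{sec:exp}

Suppose that some $c$-EO rule for $F=\mathrm{Exp}(1)$ has $\E[\Wel(r)]=g$. Let $B=\xi$ and $S=L-\xi'$, where $\xi,\xi'$ are independent $\mathrm{Exp}(1)$ variables and $L>0$.\footnote{To make all types bounded and nonnegative, cap $\xi,\xi'$ at a large constant and translate. Our rules read a bounded number of useful samples. If they switch to an empirically optimal markup on seeing a capped sample, the bounds below are recovered as the cap grows.} By \eqref{eq:layers}, $\FB=(L+2)e^{-L}$.

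A seller with cost $s\in[0,L]$ has $q(s)=e^{-s}$ and $\mathrm{Exp}(1)$ margins, and we let her follow the rule. A seller with $s<0$ posts her first useful sample, and creates at most her first-best surplus $1-s$. The cost has density $e^{s-L}$ on $(-\infty,L]$, so
\[
\SSam\le\int_0^Le^{s-L}e^{-s}g\,ds+\int_{-\infty}^0e^{s-L}(1-s)\,ds=(Lg+2)e^{-L}.
\]
The reflection $t\mapsto L-t$ exchanges the two agents, so the mirrored strategy gives the same bound on $\BSam$. Therefore
\begin{equation}\label{eq:ratio}
\frac{\FB}{\max(\SSam,\BSam)}\ge\frac{L+2}{Lg+2},
\end{equation}
and the right side tends to $1/g$ as $L\to\infty$.

\subsection{Candidate Markups}\label{sec:cand}

From now on $F=\mathrm{Exp}(1)$. Thus $\Rev(p)=pe^{-p}\le1/e$ and $\Wel(p)=(1+p)e^{-p}\le1$. Fix $\eta\in(0,1)$ and an integer $J\ge10$. Asymptotic notation refers to $m\to\infty$ with $\eta$ and $J$ fixed.

Divide the first $Jm$ margins into $J$ blocks of size $m$. For $j\le J$, let $Y_j$ be the $j$-th largest of $X_1,\dots,X_{jm}$. Put
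\[
V_j=me^{-Y_j}\qquad\text{and}\qquad c_m=\frac{1-\eta}{1/e+2\eta}\cdot\frac{\ln m}{m}.
\]

\begin{lemma}\label{lem:cand}
With probability $1-O(1/m)$, for every $j\le J$ the markup $Y_j$ is $c_m$-EO at time $jm$.
\end{lemma}

\begin{proof}
A block has no sample above $(1-\eta)\ln m$ with probability $(1-m^{\eta-1})^m\le e^{-m^\eta}$. If every block has such a sample, then for all $j\le J$,
\[
\frac{Y_jN_{jm}(Y_j)}{jm}\ge\frac{Y_j}{m}\ge\frac{(1-\eta)\ln m}{m}.
\]
Next, choose a multiple $P$ of $\eta$ with $\Wel(P)\le1/e$. For $j\le J$, consider the averages
\[
\frac{pN_{jm}(p)}{jm}\quad(p=0,\eta,2\eta,\dots,P)\qquad\text{and}\qquad\frac1{jm}\sum_{i\le jm}X_i\cdot\I{X_i\ge P}.
\]
There are $O(1)$ of them, each with mean at most $1/e$ and variance $O(1/m)$. By Chebyshev's inequality, all are at most $1/e+\eta$ with probability $1-O(1/m)$. The last average dominates $pN_{jm}(p)/(jm)$ for every $p\ge P$. For $p<P$, rounding down to the grid loses at most $\eta$. Hence $pN_{jm}(p)/(jm)\le1/e+2\eta$ for all $p>0$, and the lemma follows.
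\end{proof}

Our rules select an index $\tau\le J$ and set $\kappa=\tau m$. They post $Y_\tau$ if it is $c_m$-EO at that time, and an empirically optimal markup otherwise. Every such rule is $c_m$-EO. Since $V(1-\ln V)\le1$ for $V>0$,
\[
\Wel(Y_j)=\frac{V_j}{m}(\ln m+1-\ln V_j)\le\frac{V_j\ln m+1}{m}.
\]
By Lemma~\ref{lem:cand}, the fallback adds only $O(1/m)$ to the expected welfare $g$. Thus
\begin{equation}\label{eq:g}
\frac{g}{c_m}\le\frac{1/e+2\eta}{1-\eta}\,\big(\E[V_\tau]+o(1)\big).
\end{equation}

\subsection{Choosing a Candidate}\label{sec:select}

The numbers $me^{-X_i}$ are independent and uniform on $(0,m)$, and $V_j$ is the $j$-th smallest of the first $jm$ of them. So $V_j/m$ has the $\mathrm{Beta}(j,jm+1-j)$ distribution. This gives $\E[V_j]\le1$ and $\operatorname{Var}(V_j)\le1/j$, and hence
\begin{equation}\label{eq:last}
\E[(V_J-1)^+]\le J^{-1/2}.
\end{equation}
For $w\in[0,1]$, let $Z_j(w)=|\{i\le jm:me^{-X_i}\le w\}|$. This is a random walk with $\mathrm{Bin}(m,w/m)$ steps, and $V_j>w$ exactly when $Z_j(w)<j$. By \eqref{eq:ballot},
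\begin{equation}\label{eq:min}
\Pr\Big[\min_{j\le J}V_j>w\Big]\le1-w+J^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We first give, in each class, a choice of $\tau$ with
\begin{equation}\label{eq:goal}
\limsup_{m\to\infty}\E[V_\tau]\le e/K+2J^{-1/2}.
\end{equation}

\emph{Oblivious.} Take $\tau=1$. Then $\E[V_\tau]\le1$.

\emph{Retrospective.} Let $\tau$ minimize $V_j$. Integrating \eqref{eq:min} over $w\in[0,1]$ and adding \eqref{eq:last} gives $\E[V_\tau]\le\frac12+2J^{-1/2}$.

\emph{Adaptive.} Let $\theta=4/5$. Let $\tau$ be the first $j\le J$ with $V_j\le\theta$, or $J$ if there is none. Let $\mathcal E_j$ be the event that $j$ is the first such index, and let $\mathcal N$ be the event that there is none. By \eqref{eq:last} and \eqref{eq:min},
\begin{align*}
\E[V_\tau]&\le\theta+(1-\theta)\Pr[\mathcal N]+\E[(V_J-1)^+]-\sum_{j\le J}\E\big[(\theta-V_j)\,\I{\mathcal E_j}\big]\\
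&\le0.84+2J^{-1/2}-\sum_{j\le10}\E\big[(\theta-V_j)\,\I{\mathcal E_j}\big].
\end{align*}
Appendix~\ref{app:num} shows that the last sum converges to a limit greater than $0.2965$. Since $0.84-0.2965=0.5435<e/5$, this proves \eqref{eq:goal}.

Given a small $c$, take the largest $m$ with $c_m\ge c$. The rules above are then $c$-EO. As $c\to0$, we have $m\to\infty$ and $c_m/c\to1$, because $c_{m+1}<c\le c_m$. By \eqref{eq:g} and \eqref{eq:goal},
\[
\limsup_{c\to0}\frac gc\le\frac{1/e+2\eta}{1-\eta}\Big(\frac eK+2J^{-1/2}\Big).
\]
The right side is arbitrarily close to $1/K$ when $\eta$ is small and $J$ is large. Taking $L$ large in \eqref{eq:ratio} completes the proof.
\end{proof}

\appendix

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:bwz}}\label{app:bwz}

The pricing rule below is the random contraction of \cite{BWZ26}. We evaluate it with the rectangles of Section~\ref{sec:avg}.

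The seller at quantile $u$ draws $a\in(0,1)$ with density $2a$. She sets $v=e^{a-1}h_s(e^au)$ and posts $b(v)$, or declines to trade if $v=0$. Her profit is at least $v\Delta(u,v)$. Apply \eqref{eq:layers} and substitute $y=e^au/u_t$. Then $\SPro$ is at least the integral over $t$ of $u_tv_t/e$ times
\[
\int_0^\infty H(y)\int_0^1 2a\,\I{\ln y<a<1-\ln H(y)}\,da\,dy
=\int_0^1\chi(H(y))\,dy+\int_1^e(1-\ln^2y)H(y)\,dy,
\]
where $\chi(x)=x\,((1-\ln x)^+)^2$. The buyer's expression is the same with $G$ in place of $H$.

We have $\chi(1)=1$, $\chi'(x)=-(1-\ln^2x)$ on $(1,e)$, and $\chi=0$ on $[e,\infty)$. So \eqref{eq:swap} gives
\[
\int_1^e(1-\ln^2y)G(y)\,dy=\int_0^1\big(1-\chi(H(y))\big)\,dy,
\]
and symmetrically. The two expressions therefore sum to $2$, and $\SPro+\BPro\ge\frac2e\int u_tv_t\,dt=\frac2e\FB$. \qed

\subsection{The Sum in the Proof of Theorem~\ref{thm:lower}}\label{app:num}

Write $Z_j=Z_j(\theta)$. The event $\mathcal E_j$ says that $Z_i<i$ for $1\le i<j$ and $Z_j\ge j$. Given $Z_1,\dots,Z_j$, the $Z_j$ points in $[0,\theta]$ are independent and uniform there. On $\mathcal E_j$, the $j$-th smallest of them has conditional mean $\theta j/(Z_j+1)$. Hence
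\[
\E\big[(\theta-V_j)\,\I{\mathcal E_j}\big]=\theta\,\E\Big[\Big(1-\frac{j}{Z_j+1}\Big)\I{\mathcal E_j}\Big].
\]
As $m\to\infty$, the steps of the walk converge in total variation to $\mathrm{Poisson}(\theta)$. So this quantity converges to its value $\gamma_j$ for the Poisson walk.

Let $\pi_\lambda(i)=e^{-\lambda}\lambda^i/i!$. A direct computation gives $\gamma_1=\theta-1+e^{-\theta}$. For $j\ge2$, sum over the values $Z_{j-1}=j-1-d$ and $Z_j=j+\ell$, and apply Fact~\ref{fact:ballot} to the first $j-1$ steps:
\[
\gamma_j=\theta\sum_{d=1}^{j-1}\ \sum_{\ell\ge0}\ \frac{d}{j-1}\,\pi_{(j-1)\theta}(j-1-d)\,\pi_\theta(d+\ell+1)\,\frac{\ell+1}{j+\ell+1}.
\]
All terms are positive, so keeping those with $\ell\le5$ gives a lower bound. At $\theta=4/5$, rounding down, we obtain
\[
\begin{array}{c|cccccccccc}
j&1&2&3&4&5&6&7&8&9&10\\\hline
10^5\gamma_j\ge&24932&2611&938&457&261&164&110&78&57&43
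\end{array}
\]
The entries sum to $29651$, so $\sum_{j\le10}\gamma_j>0.2965$. \qed

\subsection{Proof of Proposition~\ref{prop:one}}\label{app:one}

Fix positive integers $m\ge3$, $J\ge2$, and $L$. Let $R$ be a nonnegative integer with $\Pr[R\ge i]=m^{-i}$, and let $U$ be independent and uniform on $(0,1)$. Let $(R',U')$ be an independent copy of this pair, and set
\[
B=R+\frac{U}{m^2},\qquad S=L-\frac1m-R'-\frac{U'}{m^2}.
\]
A reflection exchanges the two agents, so it suffices to treat the seller.

If $R'\le L$, a sample is useful with probability $m^{R'-L}$. Its margin is distributed as
\[
X=R+\frac1m+\frac{U+U'}{m^2},
\]
with $U'$ fixed. Thus $\E[X]=(2+o(1))/m$ as $m\to\infty$, uniformly in $U'$. The total weight of these sellers in \eqref{eq:reduce} is
\[
\E\big[q(S)\,\I{R'\le L}\big]=(L+1)(1-1/m)\,m^{-L}.
\]
Sellers with $R'>L$ post their first useful sample. They contribute at most $C_m\,m^{-L}$ to the first best, where $C_m$ does not depend on $L$, so they are negligible as $L\to\infty$. It is therefore enough to give an adaptive $1$-EO rule with $\E[\Wel(r)]\le0.66/m$ for large $m$ and every $U'$.

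Call a margin \emph{high} if its integer part is at least $1$, which has probability $1/m$. Any other margin is at most $(m+2)/m^2<1/(m-2)$. Read the margins one at a time, grouped into blocks of size $m-2$. Stop during block $j\le J$ as soon as the total number of high margins reaches $j$. If this never happens, stop after block $J$. In either case, post an empirically optimal markup.

Suppose the count reaches $j$ during block $j$. Then the smallest high margin $p$ has $pN_\kappa(p)>j$, while every margin $p$ that is not high has $pN_\kappa(p)<j$. So the posted markup is at least the smallest high margin. Given which samples are high, their values are i.i.d.\ and atomless. A fresh high margin therefore exceeds the smallest of them with probability $j/(j+1)$. Since $\E[X-1\mid X\text{ high}]=O(1/m)$, the conditional expected welfare is at most
\[
\frac1m\Big(\frac{j}{j+1}+O(1/m)\Big).
\]
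In the remaining case, the welfare is at most $\E[X]$.

As $m\to\infty$, the numbers of high margins in the blocks converge to independent $\mathrm{Poisson}(1)$ variables. In the limit, the count reaches its target first in block $1$ with probability $1-1/e$, and first in block $2$ with probability $e^{-1}(1-2/e)$. By \eqref{eq:ballot}, it never does so with probability at most $J^{-1/2}$. Hence, uniformly in $U'$,
\[
\limsup_{m\to\infty}\ m\,\E[\Wel(r)]\le1-\frac12\Big(1-\frac1e\Big)-\frac1{3e}\Big(1-\frac2e\Big)+2J^{-1/2}<0.652+2J^{-1/2}.
\]
Taking $J$, then $m$, then $L$ large proves the proposition, since $2/0.66>3$. \qed

\end{document}
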